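# A One-Inequality Proof of the Bialas–Karwan Theorem for Two-Level Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bialas and Karwan studied two-level linear programs over a bounded region $\{x : Ax=b,\ x\ge 0\}$. They showed that if a convex combination of feasible points is optimal for the lower level, then so is each point that has positive weight in it. This paper derives their theorem from the definitions by one componentwise inequality. The proof uses no boundedness, convexity or duality. The two extreme point corollaries of the theorem are also proved without boundedness.

## 1 Introduction

An agency that allocates a resource seldom decides how it is used. A basin authority may fix the release from a reservoir, for instance, and leave an irrigation district to make the best of it. The authority can then bring about only those plans that the district has no reason to revise. Even when all the data are linear, such plans need not form a convex set.

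The main theorem of Bialas and Karwan [4, Theorem 5.1] gives this set a usable structure: whenever it contains a mixture of feasible plans, it contains every ingredient of the mixture. For this reason, the search for an optimal allocation may be confined to extreme points.

The proof given here rests on two observations:

1. Activity levels are nonnegative, so a mixture is at least as large, in every component, as a scaled copy of any one ingredient.
2. A revision that can be carried out on the smaller plan can also be carried out on the larger one.

The paper expresses these observations as a single inequality and compares the resulting proof with the earlier ones.

## 2 Previous work

Bialas and Karwan [4] argue by contradiction. If one ingredient is not optimal for the lower level, they replace it by an optimal response, which exists because the region is bounded. They then form the convex combination again, obtain its feasibility from convexity, and compare the two combinations term by term. The geometry of the problem is developed further in [5] and in Bard's book [1]. Benson [3] studied problems that may be unbounded, and no priority is claimed here for dropping boundedness.

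Two other proofs follow from standard facts. The first uses the concavity of the lower level's maximum value as a function of the allocation. The gap $g$ between this maximum and the value actually obtained is then concave and nonnegative, so
$$0=g\Big(\sum_t\lambda_ty_t\Big)\ge\sum_t\lambda_tg(y_t)$$
forces $g(y_t)=0$ whenever $\lambda_t>0$. Concavity must be established first, either by mixing optimal responses as above or by duality. Muñoz, Salas and Svensson [7, Lemma 3.4] use an argument of this kind for an affine value function.

The second applies strong duality to obtain optimal prices for the lower level at the mixture. Complementary slackness passes to each ingredient, and weak duality then certifies that the ingredient is optimal.

The viewpoint taken below is borrowed from integer programming. When the right-hand side varies and optima are unique, the optimal solutions form a downward closed set of nonnegative integer vectors (see Thomas [9]). Hoşten and Thomas [6, Section 2] recall this fact and write each program in terms of displacements in the kernel of its matrix, as is done here. They also recall from Sturmfels and Thomas [8] that, for a generic cost vector, optimal solutions of linear programs are described by their supports. In two-level programming, improving directions are an established test of lower-level optimality (see Battista and Ralphs [2]). The contribution of the present paper is to use these ideas to shorten the proof of the theorem in [4].

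## 3 General definition

The notation follows [4]. Write $x=(x^1,x^2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$. Level two chooses $x^2$, after which level one chooses $x^1$. The **level-one feasible region** is
$$S^1=\{x: Ax=A^1x^1+A^2x^2=b,\ x\ge0\},$$
and the **level-two feasible region** is
$$S^2=\{x\in S^1: c^1w^1\le c^1x^1\ \text{ for all } w\in S^1 \text{ with } w^2=x^2\}.$$
Level two solves
$$(P^2)\qquad \max\{c^2x: x\in S^2\}.$$

Inequalities between vectors are componentwise. Constraints of the form $Ax\le b$ are covered by counting their slack variables as part of $x^1$, with objective coefficient zero. A point of a set is **extreme** if it does not lie strictly between two distinct points of that set.

For $x\in S^1$, the choices open to level one at $x^2$ are exactly the vectors $x^1+d\ge0$ with $A^1d=0$. Thus a point $x\in S^1$ belongs to $S^2$ if and only if
$$c^1d\le0\quad\text{whenever}\quad A^1d=0\ \text{ and }\ x^1+d\ge0. \tag{1}$$
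This is the definition of $S^2$ with $w^1=x^1+d$. Note that neither $b$ nor $x^2$ appears in it.

## 4 An example

A district needs one unit of water and receives a release $x^2=q$. It buys $u$ units and spills $v$ units, each at unit cost. Then $x^1=(u,v)$, $c^1=(-1,-1)$, and
$$S^1=\{(u,v,q)\ge0: u-v=1-q\}.$$

The solutions of $A^1d=0$ are the vectors $d=(s,s)$, and they benefit the district when $s<0$. Such a revision is possible exactly when $u$ and $v$ are both positive. Hence $S^2=\{x\in S^1: uv=0\}$, which is the union of a segment and a ray and is not convex.

If one ingredient of a mixture both buys and spills water, then so does the mixture, whatever the other ingredients may be. The general proof works in the same way.

## 5 Properties of the level-two feasible region

### 5.1 Characterization of $S^2$ and $P^2$

In this subsection $S^1$ and $S^2$ are as in Section 3, and $S^1$ may be unbounded. All proofs are given in Appendix A.

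**Theorem 5.1** *The regions $S^1$ and $S^2$ have these properties:*

*(i) $S^2\subseteq S^1$.*

*(ii) If a convex combination $x=\sum_{t=1}^r\lambda_ty_t$ of points $y_t\in S^1$ lies in $S^2$, then $y_t\in S^2$ for every $t$ with $\lambda_t>0$.*

*(iii) More generally, if $x\in S^2$, $y\in S^1$ and $x^1\ge\lambda y^1$ for some $\lambda>0$, then $y\in S^2$.*

For bounded $S^1$, parts (i) and (ii) are the theorem of Bialas and Karwan. The proof consists of applying (1) to the inequality
$$x^1+\lambda d\ \ge\ \lambda(y^1+d).$$

Part (iii) shows that, for points of $S^1$, membership in $S^2$ depends only on which level-one activities are in use. For $x\in S^1$, let
$$F(x)=\{y\in S^1: y^1_j=0 \text{ whenever } x^1_j=0\}.$$

**Corollary 5.1** *If $x\in S^2$, then $F(x)\subseteq S^2$. Hence $S^2$ is a finite union of faces of $S^1$.*

The next two statements are the corollaries drawn in [4], without the assumption of boundedness.

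**Corollary 5.2** *Every extreme point of $S^2$ is also extreme in $S^1$.*

**Corollary 5.3** *If $(P^2)$ has an optimal solution, then some extreme point of $S^1$ is optimal for $(P^2)$.*

### 5.2 Independence from convexity

Suppose that the allocation acts on level one through an arbitrary function $h$ on an arbitrary set $X\subseteq\mathbb R^{n_2}$, so that
$$S^1=\{x: A^1x^1=h(x^2),\ x^1\ge0,\ x^2\in X\}.$$
The choices open to level one are still the vectors $x^1+d\ge0$ with $A^1d=0$. Condition (1) is therefore unchanged, and Theorem 5.1 holds with the same proof. The corollaries are asserted only in the linear case.

For instance, replace $1-q$ by $1-\sqrt q$ in Section 4. Then $S^1$ is not convex, since it contains $(0,0,1)$ and $(0,2,9)$ but not their midpoint. The optimal value of level one is $-|1-\sqrt q|$, which is strictly convex for $q>1$ and hence not concave. Both convexity and concavity fail, so the proof cannot be relying on either of them implicitly.

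### 5.3 Comparison with the earlier proofs

The table lists what each argument uses, apart from the definitions and linearity.

| Proof | Object whose existence is needed | Further facts used |
|---|---|---|
| Bialas and Karwan [4] | An optimal response at $y_t^2$ | Convexity of $S^1$, applied to a second $r$-term combination |
| Value function | Finite optimal values | Concavity, which needs its own proof |
| Duality | Optimal prices at $x^2$ | Complementary slackness and weak duality |
| Appendix A | None | $x^1\ge\lambda_ty_t^1$ |

The original proof is the closest to the present one. If $d$ leads from $y_t^1$ to an optimal response, then $(x^1+\lambda_td,\,x^2)$ is the comparison point constructed in [4]. That proof could also dispense with boundedness by taking any better response instead of a best one.

The difference that remains is the reason why the comparison point is feasible. Here the other $r-1$ ingredients are discarded at the outset, no second combination is formed, and the equation $\sum_t\lambda_t=1$ is never used. The saving is modest in absolute terms, because the original proof is already short. It depends on the standard form in which the theorem is stated, whereas the argument of [4] adapts to other convex regions.

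## 6 Conclusions

In a two-level linear program in standard form, optimality for level one is inherited by every feasible plan that uses no additional level-one activities. The theorem of Bialas and Karwan is the special case in which the second plan is an ingredient of the first. Once optimality is written in terms of revisions, one inequality proves it, whether or not the region is bounded.

## A Proofs of major results

**Theorem A.1 (Theorem 5.1)** *The regions $S^1$ and $S^2$ have these properties:*

*(i) $S^2\subseteq S^1$.*

*(ii) If a convex combination $x=\sum_{t=1}^r\lambda_ty_t$ of points $y_t\in S^1$ lies in $S^2$, then $y_t\in S^2$ for every $t$ with $\lambda_t>0$.*

*(iii) More generally, if $x\in S^2$, $y\in S^1$ and $x^1\ge\lambda y^1$ for some $\lambda>0$, then $y\in S^2$.*

**Proof:** Part (i) holds by definition. Part (ii) is a case of (iii), since a sum of nonnegative vectors is at least each of its terms. For (iii), let $A^1d=0$ and $y^1+d\ge0$. Then
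$$x^1+\lambda d\ \ge\ \lambda(y^1+d)\ \ge\ 0,$$
so (1), applied to $x$ and $\lambda d$, gives $\lambda c^1d\le0$. Hence $c^1d\le0$, and $y$ satisfies (1). ■

**Corollary A.1 (Corollary 5.1)** *If $x\in S^2$, then $F(x)\subseteq S^2$. Hence $S^2$ is a finite union of faces of $S^1$.*

**Proof:** Let $y\in F(x)$. Since $x^1_j>0$ wherever $y^1_j>0$, we have $x^1\ge\lambda y^1$ for small $\lambda>0$. Thus $y\in S^2$ by Theorem A.1(iii).

Since $x\in F(x)$, it follows that $S^2=\bigcup_{x\in S^2}F(x)$. Each $F(x)$ is obtained by turning some nonnegativity constraints into equations. It is therefore a face of $S^1$, and there are at most $2^{n_1}$ such sets. ■

**Corollary A.2 (Corollary 5.2)** *Every extreme point of $S^2$ is also extreme in $S^1$.*

**Proof:** If $x\in S^2$ lies strictly between two distinct points of $S^1$, then both belong to $S^2$ by Theorem A.1(ii). So $x$ is not extreme in $S^2$. ■

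**Corollary A.3 (Corollary 5.3)** *If $(P^2)$ has an optimal solution, then some extreme point of $S^1$ is optimal for $(P^2)$.*

**Proof:** We use the support reduction familiar from linear programming. Choose an optimal $x$ with as few positive components as possible, and suppose that it is not extreme in $S^1$. Then $x\pm e\in S^1$ for some $e\ne0$. Consequently $Ae=0$, and $e_j=0$ wherever $x_j=0$. By Theorem A.1(ii), both points $x\pm e$ lie in $S^2$, so the optimality of $x$ gives $c^2e=0$.

After changing the sign of $e$ if necessary, we may assume that it has a negative component. Put
$$\theta=\min\{-x_j/e_j: e_j<0\}.$$
Then $x+\theta e\in F(x)$, and $F(x)\subseteq S^2$ by Corollary A.1. This point has the same level-two objective value as $x$ and fewer positive components, contrary to the choice of $x$. ■
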